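\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.0cm]{geometry}

\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}

\title{The discrete sign problem: uniqueness and recovery from a geometric sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the recovery of a vector ${\bf F}$ of length $N$ from its magnitude, when its discrete Fourier transform is supported on $\tau+1$ consecutive indices. Leshem, Raz, Jaffe and Nadler proved that the solution is unique up to a global factor if ${\bf F}$ is real and $N>2\tau$, or if its phase is constant on each of $M$ known segments and $N>2\tau+M$. Their proofs analyze the roots of polynomials. We derive both theorems, in a few lines each, from the fact that a geometric sum over the roots of unity vanishes. For the second theorem, the proof consists of a single identity that expresses each phase jump in terms of the measured magnitudes. The guarantee for their linear recovery method follows as a corollary. Finally, we remove their assumption that ${\bf F}$ is non-zero at the segment end-points, with no increase in $N$.
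\end{abstract}

\section{Introduction}\label{Sec:Intro}

Phase retrieval asks for a signal given only the magnitude of its Fourier transform. In one dimension, even a compactly supported signal is in general not determined by these data, and much work has gone into finding side information that removes the ambiguity, see \cite{BP,BBE} and the references there.

Leshem, Raz, Jaffe and Nadler \cite{LRJN} studied two kinds of side information for a vector ${\bf F}\in\mathbb{C}^N$ whose discrete Fourier transform has a support of length $\tau+1$. In the {\em sign problem} ${\bf F}$ is real, and their Theorem 1 gives uniqueness for $N>2\tau$. This is a discrete counterpart of a theorem of Thakur \cite{Thakur}. In the {\em piecewise constant phase problem} the phase of ${\bf F}$ is constant on each of $M$ known segments, and their Theorem 2 gives uniqueness for $N>2\tau+M$. Their Theorem 3 shows that for real ${\bf F}$, under the same condition, the signs can be found from a linear system. We regard Theorem 2 as the main theorem, since they single it out as a key result and build their algorithm on it. We prove all three, and keep their numbering.

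The proof of Theorem 2 in \cite{LRJN}, the only one we are aware of, is by contradiction. It takes two solutions, shifts their supports, and extends them to polynomials $F(z)$ and $G(z)$ on the complex plane. It then counts roots to show that $F(z)G(\gamma z)-G(z)F(\gamma z)$ vanishes identically, where $\gamma$ is a primitive $N$-th root of unity, and compares the two phases at the segment boundaries. The argument is run a second time for Theorem 3.

In this paper we give a direct proof, which involves one signal and one finite sum. Inside a segment, the product $F_{j+1}\overline{F_j}$ equals $|F_j||F_{j+1}|$ and is thus measured. At a boundary, its argument is the unknown phase jump. We write down a weighted sum of these products that is zero, and in which only one boundary has a non-zero weight. Solving for that term gives the jump. There is no second solution, no extension off the sampling grid and no counting of roots. Nor do we use an interpolation theorem or a Vandermonde determinant in their place. The only tool is the geometric sum in Eq.~\eqref{Eq:Geo} below.

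The ingredients have been used before in other settings. Bodmann and Hammen \cite{BH} recover a polynomial by interpolating quadratic expressions in neighboring values, which they obtain from additional interference measurements, and then propagating the phase. Our weights are a form of the erasure polynomial, familiar from coding theory \cite{Forney} and from the recovery of missing samples of band-limited signals \cite{Selva}. With \cite{LRJN} we share the observation that a product of neighboring samples has only $2\tau+1$ frequencies, as well as the final passage from one segment to the next. Our contribution is to treat the segment boundaries as missing samples of the sequence $F_{j+1}\overline{F_j}$, which turns the uniqueness theorem into a formula.

For Theorem 1 there is much less to gain, as a very short proof is already known. This is the complement property argument of Balan, Casazza and Edidin \cite{BCE}, see also \cite{LS}: one of the vectors ${\bf F}\pm{\bf G}$ has more than $\tau$ zero entries, and hence vanishes by a root count. We retain the classical factorization of ${\bf F}^2-{\bf G}^2$, recently used also in \cite{OCTF}, and only replace the two counting steps by the geometric sum.

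Section \ref{Sec:Setup} fixes the notation. Section \ref{Sec:Uniq} states the uniqueness theorems and the formula for the jumps. Section \ref{Sec:Rec} treats sign reconstruction, and Section \ref{Sec:Disc} closes with a discussion.

\section{Problem Setup}\label{Sec:Setup}

\textit{Notation.} We write vectors in boldface, ${\bf F}=(F_0,\ldots,F_{N-1})$, and read their indices modulo $N$. Products, conjugates and absolute values of vectors are taken entry-wise. We put $\gamma=e^{-2\pi\ii/N}$ and $z_j=\gamma^j$, so that $z_{j+1}=\gamma z_j$ and $\overline{z_j}=z_j^{-1}$. The transform ${\bf f}=\mathcal{DFT}\{{\bf F}\}$ is defined by $F_j=\sum_{k=0}^{N-1}f(k)z_j^k$. We shall use the identity
\begin{equation}\label{Eq:Geo}
\sum_{j=0}^{N-1}z_j^{\,n}=\frac{\gamma^{nN}-1}{\gamma^n-1}=0,\qquad n=1,\ldots,N-1 .
\end{equation}

\textit{Assumptions.} The two assumptions of \cite{LRJN} read as follows.
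\begin{itemize}
\item[A1] \textit{Compact support.} For some integer $a$, the vector ${\bf f}$ vanishes outside $\{a,\ldots,a+\tau\}$ modulo $N$. That is,
\begin{equation}\label{Eq:Exp}
F_j=\sum_{k=a}^{a+\tau}f(k)z_j^k\qquad\text{for all } j .
\end{equation}
We allow $f(a)$ and $f(a+\tau)$ to be zero.
\item[A2] \textit{Known segmentation.} The indices $0,\ldots,N-1$ are divided into $M$ known segments of consecutive indices. On the $m$-th segment $F_j=|F_j|e^{\ii\phi_m}$, for some unknown $\phi_m\in\mathbb{R}$.
\end{itemize}
We denote by $\mathcal{B}$ the set of the last indices of the $M$ segments, and by $\mathcal{S}$ the set of the other $N-M$ indices.

\textit{The sign problem.} Here $\tau$ is even. Given $|{\bf F}|$, the task is to find a real vector with this magnitude that satisfies A1 with $a=-\tau/2$.

\textit{The piecewise constant phase problem.} Given $|{\bf F}|$ and the segmentation, the task is to find a complex vector with this magnitude that satisfies A1 and A2. The position $a$ of the support is unknown, and may differ from one solution to another.

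\section{Mathematical Uniqueness}\label{Sec:Uniq}

In this section we state the uniqueness results for noise-free data. The proofs are given in the appendix. We start with the sign problem.

\begin{theorem}\label{Thm:Sign}
Let ${\bf F},{\bf G}\in\mathbb{R}^N$ satisfy A1 with $a=-\tau/2$, and let $|{\bf G}|=|{\bf F}|$. If $N>2\tau$, then ${\bf G}=\pm{\bf F}$.
\end{theorem}

Next, we turn to the main theorem. To each $b\in\mathcal{B}$ we attach the weights
\begin{equation}\label{Eq:K}
K_b(j)=z_j^{\tau+1}\prod_{r\in\mathcal{B}\setminus\{b\}}(z_j-z_r),\qquad j=0,\ldots,N-1 .
\end{equation}
They depend only on $N$, $\tau$ and the segmentation. Clearly $K_b(b)\neq0$, whereas $K_b$ vanishes at all other indices in $\mathcal{B}$.

\begin{theorem}\label{Thm:Phase}
Let ${\bf F}\in\mathbb{C}^N$ satisfy A1 and A2, and let $N>2\tau+M$. Then for every $b\in\mathcal{B}$,
\begin{equation}\label{Eq:Jump}
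F_{b+1}\overline{F_b}=-\sum_{j\in\mathcal{S}}\frac{K_b(j)}{K_b(b)}\,|F_j|\,|F_{j+1}| .
\end{equation}
In particular, if ${\bf F}$ is non-zero at both end-points of every segment, then up to a global phase it is the only solution of the piecewise constant phase problem.
\end{theorem}

\begin{Remark}
As an example, take $N=8$, $\tau=2$ and $F_j=\sin\big((2j+1)\pi/8\big)$, with the segments $\{0,\ldots,3\}$ and $\{4,\ldots,7\}$. Since $|{\bf F}|$ has period $4$, Eq.~\eqref{Eq:Jump} with $b=3$ reduces to
\[
F_4F_3=|F_0F_1|-|F_1F_2|+|F_2F_3|=\frac{\sqrt2-2}{4}<0 .
\]
The magnitudes thus reveal the sign change between the two segments.
\end{Remark}

Zeros at the end-points are treated in \cite{LRJN} by a modified argument that requires $N>2\tau+2M$. The next theorem shows that no additional samples are needed. It is not used in the proofs of the other results.

\medskip
\noindent{\bf Theorem \ref{Thm:Phase}$'$.} {\em The uniqueness in Theorem \ref{Thm:Phase} holds with no assumption on the zeros of ${\bf F}$.}

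\section{Sign reconstruction with known segmentation}\label{Sec:Rec}

We now return to a real vector ${\bf F}=|{\bf F}|\,{\bf s}$, whose sign pattern ${\bf s}\in\{\pm1\}^N$ is constant on each segment. The method of \cite{LRJN} relaxes ${\bf s}$ to a vector ${\bf X}\in\mathbb{C}^N$ and solves the linear system
\begin{equation}\label{Eq:Lin}
\mathcal{DFT}\{|{\bf F}|{\bf X}\}(k)=0\quad\text{for } k\notin[-\tfrac{\tau}{2},\tfrac{\tau}{2}]\bmod N,
\qquad X_j=X_{j+1}\quad\text{for } j\in\mathcal{S}.
\end{equation}
The following theorem says that the relaxation creates no spurious solutions. Although the entries of ${\bf X}$ need not have unit modulus, it is a corollary of Theorem \ref{Thm:Phase}.

\begin{theorem}\label{Thm:Lin}
Let ${\bf F}=|{\bf F}|\,{\bf s}$ be as above. Assume that it satisfies A1 with $a=-\tau/2$ and is non-zero at both end-points of every segment. If $N>2\tau+M$, then the solutions of Eq.~\eqref{Eq:Lin} are exactly the vectors $c\,{\bf s}$ with $c\in\mathbb{C}$.
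\end{theorem}

For noise-free data, Eq.~\eqref{Eq:Jump} gives the solution of this system explicitly, as summarized in Table \ref{Tab:Alg}.

\begin{table}[h]
\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm} Explicit sign recovery\\ \hline\hline
{\bf Input:} $|{\bf F}|$, $\tau$ and a segmentation as in Theorem \ref{Thm:Lin}.\\
1: For each $b\in\mathcal{B}$ with $b<N-1$, evaluate the right hand side $h_b$ of Eq.~\eqref{Eq:Jump}.\\
2: Give the first segment the sign $+1$.\\
3: Moving to the right, reverse the sign after the index $b$ exactly when $h_b<0$.\\
{\bf Output:} The sign pattern ${\bf s}$, up to a global sign.\\
\hline
\end{tabular}
\end{center}
\caption{Sign recovery from noise-free magnitudes.}
\label{Tab:Alg}
\end{table}

\section{Discussion}\label{Sec:Disc}

We derived the three uniqueness theorems of \cite{LRJN} from Eq.~\eqref{Eq:Geo}. The two sampling conditions have a common explanation: $2\tau$ and $2\tau+M$ bound the exponents in the respective sums, and Eq.~\eqref{Eq:Geo} applies as long as these stay below $N$.

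Our results concern exact data. The ratios $K_b(j)/K_b(b)$ can be large when many boundaries lie close together, and we do not claim that the scheme in Table \ref{Tab:Alg} tolerates noise as well as the least squares method of \cite{LRJN}. When $N>2\tau+M+1$, the weights may be multiplied by any polynomial in $z_j$ of degree at most $N-2\tau-M-1$ that is non-zero at $z_b$, with no change in the proof. It would be interesting to use this freedom to obtain stability bounds.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Proofs}

Below, a combination of powers of $z_j$ means a linear combination whose coefficients do not depend on $j$.

\begin{proof}[\bf Proof of Theorem \ref{Thm:Sign}]
The vectors ${\bf U}={\bf F}-{\bf G}$ and ${\bf V}={\bf F}+{\bf G}$ satisfy A1, and ${\bf U}{\bf V}=0$. If neither is zero, let $u(p)z_j^p$ and $v(q)z_j^q$ be the lowest non-zero terms in their expansions \eqref{Eq:Exp}. Then $z_j^{-p-q}U_jV_j$ equals $u(p)v(q)$ plus a combination of $z_j^1,\ldots,z_j^{2\tau}$. Summing over $j$ and using Eq.~\eqref{Eq:Geo} gives $0=Nu(p)v(q)$, a contradiction.
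\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Phase}]
Whatever the value of $a$, the product
\[
F_{j+1}\overline{F_j}=\sum_{k,l=a}^{a+\tau}\gamma^kf(k)\overline{f(l)}\,z_j^{k-l}
\]
is a combination of $z_j^{-\tau},\ldots,z_j^{\tau}$. The weight $K_b(j)$ is a combination of $z_j^{\tau+1},\ldots,z_j^{\tau+M}$. When the two are multiplied, all exponents lie between $1$ and $2\tau+M<N$. Hence, by Eq.~\eqref{Eq:Geo},
\begin{equation}\label{Eq:Sum}
\sum_{j=0}^{N-1}K_b(j)\,F_{j+1}\overline{F_j}=0 .
\end{equation}
For $j\in\mathcal{S}$ we have $F_{j+1}\overline{F_j}=|F_j||F_{j+1}|$ by A2, and the only $j\in\mathcal{B}$ with $K_b(j)\neq0$ is $j=b$. This proves Eq.~\eqref{Eq:Jump}.

If $b$ ends the $m$-th segment, $m<M$, and $F_bF_{b+1}\neq0$, then the left hand side of Eq.~\eqref{Eq:Jump} has argument $\phi_{m+1}-\phi_m$. The right hand side depends only on the data. The data therefore determine ${\bf F}$ up to the factor $e^{\ii\phi_1}$.
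\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Lin}]
Multiples of ${\bf s}$ are clearly solutions. Since the interval $[-\tau/2,\tau/2]$ is symmetric, the conjugate of a solution is a solution. Taking real and imaginary parts, it thus suffices to consider a real solution ${\bf X}$. Then ${\bf t}={\bf s}{\bf X}$ is real and constant on each segment. The two vectors
\[
{\bf F}\pm\ii|{\bf F}|{\bf X}={\bf F}(1\pm\ii{\bf t})
\]
have the same magnitude, satisfy A1 and A2, and are non-zero at the end-points. By Theorem \ref{Thm:Phase}, the ratio $(1+\ii t_j)/(1-\ii t_j)$ is the same on all segments. This ratio determines $t_j$, so ${\bf t}$ is constant and ${\bf X}={\bf t}{\bf s}$ is a multiple of ${\bf s}$.
\end{proof}

\subsection{Zeros at the segment end-points}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Phase}$'$]
We may assume ${\bf F}\neq0$. Let ${\bf G}$ be any solution. By A2 and Eq.~\eqref{Eq:Jump}, $F_{j+1}\overline{F_j}=G_{j+1}\overline{G_j}$ for all $j$. Multiplying by $F_jG_j$ and cancelling $|F_j|^2=|G_j|^2$ shows that ${\bf U}={\bf G}$ satisfies
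\begin{equation}\label{Eq:Cross}
F_{j+1}U_j-F_jU_{j+1}=0\qquad\text{for all } j .
\end{equation}
At indices where $F_j=G_j=0$ this holds trivially. It is the identity that \cite{LRJN} obtains by counting roots.

Let ${\bf U}$ be any non-zero vector that satisfies A1 and Eq.~\eqref{Eq:Cross}, and let $f(p)z_j^p$ and $u(q)z_j^q$ be the lowest non-zero terms in the expansions \eqref{Eq:Exp} of ${\bf F}$ and ${\bf U}$. Multiply Eq.~\eqref{Eq:Cross} by $z_j^{-p-q}$ and sum over $j$. All exponents lie between $0$ and $2\tau<N$, so Eq.~\eqref{Eq:Geo} gives
\[
Nf(p)u(q)(\gamma^p-\gamma^q)=0,\qquad\text{and hence}\quad q\equiv p \pmod N .
\]
Applying this to ${\bf U}={\bf G}$, and shifting its exponents by a multiple of $N$, we may take the expansion of ${\bf G}$ to start with a term $g(p)z_j^p$. Put $c=g(p)/f(p)$. The vector ${\bf U}={\bf G}-c{\bf F}$ also satisfies Eq.~\eqref{Eq:Cross}, and is a combination of $z_j^{p+1},\ldots,z_j^{p+\tau}$. None of these exponents is congruent to $p$ modulo $N$, so ${\bf U}=0$. Thus ${\bf G}=c{\bf F}$, and $|c|=1$ because $|{\bf G}|=|{\bf F}|\neq0$.
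\end{proof}

\end{document}
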